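# Asymptotically Minimax Sample Size for Stochastic Optimization Problems with Probabilistic Criteria

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many observations are needed to find an ε-optimal strategy with probability β ≥ 1/2 when the sample may be processed by any rule. For probability maximization over K arbitrarily dependent strategies, the minimax sample size is found up to a factor 1 + o(1) as ε → 0 and K/(1 − β) → ∞. The optimal probability is assumed to lie within a fixed distance τ ≤ 1/2 of 0 or 1; the value τ = 1/2 imposes no restriction. The answer is explicit and has up to four regimes. It is attained by shifting the sample probabilities by amounts that depend on their estimated covariances. For τ = 1/2, the ordinary sample approximation can need 9/8 times as many observations. The same formula is obtained for a Lipschitz probability function on a cube, and for quantile minimization over a finite set when the loss densities are bounded below near the quantiles.

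**Keywords:** Stochastic optimization · Minimax sample size · Probability function · Quantile function · Hypercontractivity

## 1 Introduction

Problems with probabilistic and quantile criteria are often solved by sample average approximation (SAA), in which all strategies are evaluated on one sample. Sufficient sample sizes for finite sets of strategies are given in [2, 3]. Ivanov and Zhenevskaya [1] sharpened them for probability maximization and showed that a prior bound on the optimal probability reduces the sample size further. They also treated Lipschitz probability functions and gave a polynomial bound on the error probability in quantile minimization.

These results say when one particular rule works. We ask how many observations are necessary, given a prior bound on the optimal probability, if any rule may be used. The question differs from the analysis of SAA because a common sample also reveals the dependence between strategies, which SAA ignores.

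Selection among independent binomial populations goes back to [4], and selection with common random numbers is studied in [5]. For dependent binomials, bounds for the empirical winner that are sharp up to constant factors are given in [6]. In agnostic classification, where the output need not belong to the given class, the sample size is also known up to constant factors [9]. Exact constants are found in [7] for the expected excess risk over all classifiers on a finite set, where empirical minimization is asymptotically minimax. Error exponents of empirical minimization are studied in [8]. None of these works gives the leading constant in our problem, where the dependence is arbitrary and no gap between the two best strategies is assumed.

We find this constant as the error tolerance tends to zero, for every relation between the number of strategies and the confidence level, under condition (1) below. Theorem 1 treats probability maximization on a finite set, Theorem 2 treats a Lipschitz probability function on a cube, and Theorem 3 treats quantile minimization on a finite set under a density bound.

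The main new tool is a Gaussian inequality, Lemma 1. It bounds a fractional moment of the kind used by Gallager [10] in coding theory. Its proof combines forward and reverse hypercontractivity [11, 12] with a convexity property due to Chen [13].

## 2 Statement

Let $X$ be a random vector, $U$ a compact set of strategies, and $\Phi(u,x)$ a jointly measurable loss function that is lower semicontinuous in $u$. As in [1], put
$$P_\varphi(u)=\mathbf P\{\Phi(u,X)\le\varphi\},\qquad \varphi_\alpha(u)=\min\{\varphi: P_\varphi(u)\ge\alpha\},$$
$$\alpha^*=\sup_{u\in U}P_\varphi(u),\qquad \varphi^*=\inf_{u\in U}\varphi_\alpha(u).$$
A strategy is *ε-optimal* if $P_\varphi(u)\ge\alpha^*-\varepsilon$ in probability maximization, or if $\varphi_\alpha(u)\le\varphi^*+\varepsilon$ in quantile minimization.

A *rule* maps independent copies $X_1,\dots,X_N$ of $X$ to a strategy. It may be randomized and may use all data of the problem except the law of $X$. The *minimax sample size* of a class of problems is the least $N$ for which some rule returns an ε-optimal strategy with probability at least $\beta$ on every problem of the class. The dimension of $X$ is not restricted.

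For $U=\{1,\dots,K\}$, $K\ge2$, put
$$r=\ln K,\qquad b=-\ln(1-\beta),\qquad T=r+b.$$
Limits are taken along arbitrary sequences of parameters such that
$$\varepsilon\to0,\qquad T\to\infty,\qquad \beta\in[1/2,1). \tag{1}$$
The sign $\sim$ means that the ratio of the two sides tends to 1.

Fix $\tau\in(0,1/2]$ and define
$$V_\tau(\rho)=2\tau(1-\tau)(1+\rho)+2\tau^2\max\{3\rho-1,0\},$$
$$H_\tau(r,b)=\inf_{0<\rho\le1}V_\tau(\rho)\Big(r+\frac b\rho\Big). \tag{2}$$
With $\gamma=(1-2\tau)/(1+2\tau)$, elementary minimization gives
$$H_\tau(r,b)=\begin{cases}
2\tau(1-\tau)\big(\sqrt r+\sqrt b\big)^2, & r\ge 9b,\\[2pt]
8\tau(1-\tau)\,(b+r/3), & 9\gamma b\le r\le 9b,\\[2pt]
2\tau\big(\sqrt{(1-2\tau)r}+\sqrt{(1+2\tau)b}\big)^2, & \gamma b\le r\le 9\gamma b,\\[2pt]
4\tau(r+b), & r\le\gamma b.
\end{cases} \tag{3}$$
For $r,b>0$, the minimizers in these four cases are $\rho=\sqrt{b/r}$, $1/3$, $\sqrt{\gamma b/r}$ and $1$.

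The function $H_\tau(r,b)$ is continuous in all three arguments and homogeneous of degree one in $(r,b)$. It satisfies $\tau T\le H_\tau(r,b)\le2T$. Hence a change of $r$ by $o(T)$ multiplies it by $1+o(1)$.

## 3 Shifted Sample Approximation

Let $P^{(N)}_\varphi(i)$ be the sample frequency of the event $\{\Phi(i,X)\le\varphi\}$. We will maximize $P^{(N)}_\varphi(i)+s_i$ with suitable shifts $s_i$. We first construct the shifts in a Gaussian model. For $z,\pi\in\mathbb R^K$, put
$$f_j(z,\pi)=\ln\sum_{i=1}^K\exp(z_i-z_j+\pi_i-\pi_j).$$
This function is nonnegative and jointly convex.

**Lemma 1.** *Let $Z$ be a centered Gaussian vector with $\operatorname{var}Z_i\le v_1$ and $\operatorname{var}(Z_i-Z_j)\le v_2$ for all $i,j$. Let $J$ be linear on $[0,1/3]$ and on $[1/3,1]$, with*
$$J(0)=v_1/2,\qquad J(1/3)=2v_1/3,\qquad J(1)=v_2/2.$$
*Then for every $\rho\in(0,1]$ there is $\pi\in\mathbb R^K$ such that*
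$$\Psi_j(\rho,\pi):=\frac1\rho\ln\mathbf E\,e^{\rho f_j(Z,\pi)}\le\ln K+J(\rho)\quad\text{for all } j. \tag{4}$$

*Proof.* Put $\Psi_j(0,\pi)=\mathbf Ef_j(Z,\pi)$. With $\pi=0$, inequality (4) holds at $\rho=0$ by Jensen's inequality, and at $\rho=1$ by direct computation. We prove it at $\rho=1/3$ and then interpolate.

*Step 1: $\rho=1/3$.* Write $Z_i=3\langle a_i,G\rangle$, where $G$ is a standard Gaussian vector and $|a_i|^2\le v_1/9$. For $w$ in the unit simplex, put
$$Y(x)=\Big(\sum_i w_i^3e^{3\langle a_i,x\rangle}\Big)^{1/3}.$$
The map $w\mapsto\big(\mathbf E[Y(G)e^{-\langle a_j,G\rangle}]\big)_j$ is continuous and has positive coordinates. Brouwer's theorem, applied to its normalization, gives a positive vector $w$ and a number $\Lambda>0$ such that, for all $j$,
$$\Lambda w_j=\mathbf E\big[Y(G)e^{-\langle a_j,G\rangle}\big]=e^{|a_j|^2/2}\,\mathbf EY(G-a_j). \tag{5}$$
For $\pi_i=3\ln w_i$ we have $\Psi_j(1/3,\pi)=3\ln\Lambda$. It remains to bound $\Lambda$.

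Let $\mathcal Mh(x)=\mathbf Eh(x/3+\sqrt{8/9}\,G)$ and $\|h\|_p=(\mathbf Eh(G)^p)^{1/p}$. For positive $h$, the hypercontractive inequalities of Nelson [11] and Borell [12] at correlation $1/3$ state that
$$\|\mathcal Mh\|_4\le\|h\|_{4/3},\qquad \|\mathcal Mh\|_{-2}\ge\|h\|_{2/3}. \tag{6}$$

Take $h(x)=Y(-x)^{3/2}$ and $W=\mathcal Mh$. By Hölder's inequality and the first inequality in (6),
$$\mathbf EY^2\le\big(\mathbf E[Y^3W^{-2}]\big)^{2/3}\big(\mathbf EW^4\big)^{1/3}\le\big(\mathbf E[Y^3W^{-2}]\big)^{2/3}\,\mathbf EY^2,$$
where all functions are evaluated at $G$. Thus $\mathbf E[Y^3W^{-2}]\ge1$.

Since $W(\cdot+3a)=\mathcal M[h(\cdot+a)]$, the second inequality in (6) gives
$$\mathbf EW(G+3a)^{-2}\le\big(\mathbf EY(G-a)\big)^{-3}.$$
We expand $Y^3$ and use this bound together with (5):
$$1\le\sum_iw_i^3e^{9|a_i|^2/2}\,\mathbf EW(G+3a_i)^{-2}\le\Lambda^{-3}\sum_ie^{6|a_i|^2}.$$
Therefore $3\ln\Lambda\le\ln K+2v_1/3$.

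*Step 2: interpolation.* Let $B$ be a standard multidimensional Brownian motion. For a nonnegative measurable function $F$, the Boué–Dupuis formula states that
$$\ln\mathbf Ee^{F(B_1)}=\sup_\nu\mathbf E\Big[F\Big(B_1+\int_0^1\nu_t\,dt\Big)-\frac12\int_0^1|\nu_t|^2dt\Big],$$
where $\nu$ ranges over square integrable progressively measurable processes. It is proved in [14] for bounded $F$ and extends by monotone convergence.

Write $Z=\Sigma B_1$ for a matrix $\Sigma$, take $F=\rho f_j(\Sigma\,\cdot,\pi)$, and replace $\nu$ by $\rho\nu$. Then
$$\Psi_j(\rho,\pi)=\sup_\nu\mathbf E\Big[f_j\Big(\Sigma B_1+\rho\Sigma\int_0^1\nu_t\,dt,\ \pi\Big)-\frac\rho2\int_0^1|\nu_t|^2dt\Big].$$
This also holds at $\rho=0$. Hence $\Psi_j$ is jointly convex in $(\rho,\pi)$. (Convexity in $\rho$ is the theorem of [13].) Linear interpolation between the vectors $\pi$ chosen at $\rho=0,1/3,1$ now gives (4). ∎

We next transfer this bound to indicators whose covariance matrix is known only approximately.

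**Lemma 2.** *Let $\xi\in\{0,1\}^K$ have mean $p$ and covariance matrix $\Gamma$. Let $\Delta$ be the average of $N$ independent copies of $\xi-p$. Suppose that $0<\varepsilon\le\tau/2$, $0\le t\le1$, and a positive semidefinite matrix $\hat\Gamma$ satisfies, for all $i,l$,*
$$|\hat\Gamma_{il}-\Gamma_{il}|\le t,\qquad\hat\Gamma_{ii}\le\tau(1-\tau)+t,\qquad\hat\Gamma_{ii}+\hat\Gamma_{ll}-2\hat\Gamma_{il}\le2\tau+t. \tag{7}$$
*Then for every $\rho\in(0,1]$ there are shifts $s_i$, depending only on $\hat\Gamma,N,\varepsilon,\rho,\tau,t$, such that for all $j$*
$$\mathbf P\Big\{\max_i(\Delta_i+s_i)\ge\Delta_j+s_j+\varepsilon\Big\}\le K^\rho\exp\Big(-\frac{\rho N\varepsilon^2}{V_\tau(\rho)}\big(1-c_\tau(t+\varepsilon)\big)\Big). \tag{8}$$
*The constant $c_\tau$ depends only on $\tau$. If the right-hand side of (8) is less than 1, then $|s_i-s_j|\le\varepsilon$ for all $i,j$.*

*Proof.* Put $V=V_\tau(\rho)\ge\tau$ and $\eta=2\varepsilon/V\le1$. Lemma 1, applied to $Z\sim\mathcal N(0,N\eta^2\hat\Gamma)$, gives a vector $\pi$ with
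$$\Psi_j(\rho,\pi)\le\ln K+N\eta^2(V/4+t)\quad\text{for all }j. \tag{9}$$
Let $s=\pi/(N\eta)$ and $F(z)=e^{\rho f_j(z,\pi)}$. By Markov's inequality, the probability in (8) is at most $e^{-\rho N\eta\varepsilon}\,\mathbf EF(N\eta\Delta)$.

We compare $N\eta\Delta$ with $Z$ by Lindeberg's replacement method (cf. [15]). Fix $z$, and let $\omega$ be the probability vector proportional to $(e^{z_i+\pi_i})_i$. For $x\in\mathbb R^K$, put $\bar x=\sum_i\omega_ix_i$. Then
$$\frac{F(z+\eta x)}{F(z)}=e^{\rho\eta(\bar x-x_j)}(1+R)^\rho,\qquad R=\sum_i\omega_i\big(e^{\eta(x_i-\bar x)}-1-\eta(x_i-\bar x)\big)\ge0.$$

Let $x$ be either $\xi-p$ or a vector with law $\mathcal N(0,\hat\Gamma)$. The coefficients of each linear form $x_i-\bar x$ have $\ell_1$-norm at most 2. So this form is bounded by 2 in the first case, and is Gaussian with variance at most 5 in the second.

Use the bound $|(1+R)^\rho-1-\rho R|\le\rho R^2/2$, estimate $R^2$ by Jensen's inequality with weights $\omega_i$, and expand the exponentials. In both cases,
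$$\frac{\mathbf EF(z+\eta x)}{F(z)}=1+\frac{\rho^2\eta^2}2\mathbf E(x_j-\bar x)^2+\frac{\rho\eta^2}2\sum_i\omega_i\mathbf E(x_i-\bar x)^2+O(\rho\eta^3),$$
with an absolute constant in the remainder.

The second moments in the two cases differ by at most $4t$. The left-hand side is at least 1 by Jensen's inequality. Hence, for every $z$, the expectation in the first case is at most $e^{c_0\rho\eta^2(t+\eta)}$ times that in the second, where $c_0$ is absolute.

Replace the $N$ summands one at a time and use (9). The probability in (8) is then at most
$$\exp\Big(\rho\big[\ln K+N\eta^2(V/4+t)-N\eta\varepsilon+c_0N\eta^2(t+\eta)\big]\Big).$$
Since $\eta\varepsilon-\eta^2V/4=\varepsilon^2/V$, this is bounded by the right-hand side of (8) for a suitable $c_\tau$.

If that right-hand side is less than 1, then the right-hand side of (9) is less than $N\eta\varepsilon$. The last assertion follows from $\pi_i-\pi_j\le\mathbf Ef_j(Z,\pi)\le\Psi_j(\rho,\pi)$. ∎

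**Corollary 1.** *Suppose that (1) holds, $t\to0$, and $\liminf N\varepsilon^2/H_\tau(r,b)>1$. If $\rho$ is the minimizer in (2), then the right-hand side of (8) is $o(1-\beta)$.*

*Proof.* For some $\delta>0$, its logarithm is eventually at most
$$\rho r-(1+\delta)(\rho r+b)=-b-\delta(\rho r+b).$$
Since $\rho\ge\min\{1/3,\sqrt{b/r}\}$ and $b\ge\ln2$, we have $\rho r+b\to\infty$. ∎

## 4 Minimax Sample Size for Probability Maximization

### 4.1 Case of a Finite Set of Strategies

We begin with a lower bound that will serve for all three theorems. It uses Kolmogorov's converse exponential inequality [16, Lemma 8.1]. Let $W$ be a sum of independent centered variables bounded by a fixed constant, and let $\sigma^2=\operatorname{var}W$. If $x\to\infty$ and $x/\sigma\to0$, then
$$\mathbf P\{W>x\sigma\}\ge e^{-(1+o(1))x^2/2}. \tag{10}$$

Now let $W_1,\dots,W_M$ be independent sums of this kind with a common variance $\sigma^2$. If $T\to\infty$, $T=o(\sigma^2)$ and $(\ln M)/T\to y^2/2$ with $y\ge0$, then
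$$\max_iW_i\ge(y-o_{\mathbf P}(1))\,\sigma\sqrt T. \tag{11}$$
For $y>0$ this follows from (10) and independence. For $y=0$ it follows from Chebyshev's inequality.

**Lemma 3.** *Fix $\alpha_0\in(0,1)$ and let $\tau=\min\{\alpha_0,1-\alpha_0\}$. Suppose that (1) holds and $\limsup N\varepsilon^2/H_\tau(r,b)<1$. Then, along a subsequence, there are finite families of laws of $(S,\xi)\in\{-1,0,1\}\times\{0,1\}^K$ with the following properties.*

*(a) The means $p_i=\mathbf E\xi_i$ satisfy $p_i=\alpha_0+O(\varepsilon)$ uniformly, and $\max_ip_i\ge\alpha_0$.*

*(b) For every rule $\hat u$ based on $N$ observations, some law of the family has*
$$\mathbf P\{p_{\hat u}<\max_ip_i-\varepsilon\}>1-\beta.$$

*Proof.* Pass to a subsequence with $r/T\to y^2/2$ and $b/T\to z^2/2$, where $y,z\ge0$. A rule can ignore observations, so we may assume that $N=\lfloor cT/\varepsilon^2\rfloor$ with $0<c<H_\tau(y^2/2,z^2/2)$. Put $\kappa=\sqrt{T/N}$. Then $\varepsilon\le\sqrt c\,\kappa$ and $\kappa=O(\varepsilon)$.

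*Step 1: a common factor.* Let $S$ have a symmetric law. Let $g$ take values in $[0,1]$, with $\mathbf Eg(S)=\alpha_0$. Put
$$d(S)=g(S)-g(-S),\qquad A=\mathbf E[g(S)(1-g(S))],\qquad B=A+\mathbf Ed(S)^2.$$
We use two designs.

- (i) $S=\pm1$ and $g(S)=\alpha_0+hS$, where $0\le h\le\tau$. Then $A=\tau(1-\tau)-h^2$ and $B=\tau(1-\tau)+3h^2$. The ratio $A/B$ ranges over $[\gamma,1]$.
- (ii) $\mathbf P\{S=1\}=\mathbf P\{S=-1\}=h\in[\tau,1/2]$, and $g$ or $1-g$ equals $(\tau/h)\mathbf 1\{S=1\}$. Then $A=\tau-\tau^2/h$ and $B=\tau+\tau^2/h$. The ratio $A/B$ ranges over $[0,\gamma]$.

The four lines of (3) equal $2(\sqrt{rA}+\sqrt{bB})^2$ for the following choices, in order: design (i) with $h=0$; design (i) with $A/B=r/(9b)$; design (i) with $h=\tau$; design (ii) with $A/B=r/b$. For $\tau=1/2$ only design (i) is needed.

Apply this with $(y^2/2,z^2/2)$ in place of $(r,b)$, and perturb $h$ slightly if $A=0$. We obtain a fixed design with
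$$A>0,\qquad y\sqrt A+z\sqrt B>\sqrt c. \tag{12}$$

*Step 2: the family.* Split $U$ into groups $U_1$ and $U_2$ of sizes $\lfloor K/2\rfloor$ and $\lceil K/2\rceil$. Under a reference law $\mathbf Q$, the $\xi_i$ are independent given $S$, with means $g(S)$ on $U_1$ and $g(-S)$ on $U_2$.

Take constants $\mu\ge0$ and $x>0$, and put $\theta=x\kappa/\sqrt A$. For $j\in U_1$, let $\mathbf P_j$ have density
$$\big(1+\mu\kappa\,d(S)\big)\big(1+\theta(\xi_j-g(S))\big)$$
with respect to $\mathbf Q$. For $j\in U_2$, replace $S$ by $-S$.

Property (a) holds: all means change by $O(\kappa)$, and $p_j\ge\alpha_0$ because $\mathbf E_{\mathbf Q}[d(S)g(S)]=(B-A)/2\ge0$. If $i$ and $j$ belong to different groups, then under $\mathbf P_j$
$$p_j-p_i=\kappa\big(\mu(B-A)+x\sqrt A\big)+O(\kappa^2). \tag{13}$$
Write the likelihood ratio of the whole sample as $\ell_0\ell_j$, corresponding to the two factors of the density.

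*Step 3: the case $z>0$.* By (12), there is $\mu\in(0,z/\sqrt B)$ with $\mu B+y\sqrt A>\sqrt c$. Put $x=y+\mu\sqrt A$. By (13), no strategy outside the group of $j$ is ε-optimal under $\mathbf P_j$.

For a given rule, one of the two groups is avoided with $\mathbf Q$-probability at least $1/2$. The two cases are treated alike, so suppose that $\mathbf Q\{\hat u\notin U_1\}\ge1/2$.

Taylor's formula and Chebyshev's inequality give, under $\mathbf Q$,
$$\ln\ell_0=-\mu^2(B-A)T/2+o_{\mathbf Q}(T).$$
The sample average of $g(S)(1-g(S))$ tends to $A$ in probability. Given the observed values of $S$, the variables $\ln\ell_j$, $j\in U_1$, are independent and identically distributed. Their conditional mean is $-(x^2/2+o_{\mathbf Q}(1))T$, and their conditional variance is $(x^2+o_{\mathbf Q}(1))T$. Center them, divide by $\theta$, and apply (11) conditionally. This gives
$$\max_{j\in U_1}\ln\ell_j\ge\big(xy-x^2/2-o_{\mathbf Q}(1)\big)T.$$
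Consequently,
$$\begin{aligned}
\frac1{|U_1|}\sum_{j\in U_1}\mathbf P_j\{\hat u\notin U_1\}
&\ge\frac1{|U_1|}\,\mathbf E_{\mathbf Q}\Big[\mathbf 1\{\hat u\notin U_1\}\,\ell_0\max_{j\in U_1}\ell_j\Big]\\
&\ge\exp\Big(-\frac T2\big[\mu^2(B-A)+(x-y)^2+o(1)\big]\Big).
\end{aligned}$$
The expression in square brackets tends to $\mu^2B<z^2$. Hence the last bound eventually exceeds $e^{-b}=1-\beta$, uniformly over all rules.

*Step 4: the case $z=0$.* Use design (i) with $h=0$, take $\mu=0$, and choose $x<y$ with $x\sqrt A>\sqrt c$. Under $\mathbf P_j$, only $j$ is ε-optimal, and $\ln\ell_j=x^2T/2+o_{\mathbf P_j}(T)$. Thus, for every $\delta>0$,
$$\mathbf P_j\{\hat u=j\}\le o(1)+e^{(x^2/2+\delta)T}\,\mathbf Q\{\hat u=j\}.$$
For small $\delta$, the average of this bound over $j\in U$ tends to zero. Since $\beta\ge1/2$, property (b) follows. ∎

**Theorem 1.** *Fix $\tau\in(0,1/2]$. Let $N^*$ be the minimax sample size for probability maximization problems with $K$ strategies and $\min\{\alpha^*,1-\alpha^*\}\le\tau$. Under (1),*
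$$N^*\sim\frac{H_\tau\big(\ln K,\,-\ln(1-\beta)\big)}{\varepsilon^2}.$$

*Proof.* The lower bound follows from Lemma 3 with $\alpha_0=1-\tau$, $X=(S,\xi)$, $\Phi(i,X)=1-\xi_i$ and $\varphi=0$.

We prove the upper bound under the weaker condition $\min\{\alpha^*,1-\alpha^*\}\le\tau+\varepsilon$, which will be needed in Section 4.2. Put $\xi_i=\mathbf 1\{\Phi(i,X)\le\varphi\}$. Draw a pilot sample of size
$$N_0=\lceil T\varepsilon^{-3/2}\rceil=o\big(H_\tau(r,b)/\varepsilon^2\big).$$
By Hoeffding's inequality, the pilot averages of all products $\xi_i\xi_l$, including those with $i=l$, are within $\sqrt\varepsilon$ of their means, except with probability at most
$$2K^2e^{-2N_0\varepsilon}=o(1-\beta). \tag{14}$$

Let $\hat p_i$ be the pilot frequencies. Retain the strategies with $\hat p_i\ge\max_l\hat p_l-2\sqrt\varepsilon$, and let $\hat\Gamma$ be the pilot covariance matrix of their indicators.

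Outside the exceptional event, an optimal strategy $j$ is retained, and every retained $i$ has $|\hat p_i-\alpha^*|\le3\sqrt\varepsilon$. Also, $\hat\Gamma_{ii}=\hat p_i(1-\hat p_i)$, and the pilot variance of $\xi_i-\xi_l$ is at most $\min\{\hat p_i+\hat p_l,\,2-\hat p_i-\hat p_l\}$. Therefore (7) holds with $t=8\sqrt\varepsilon$.

Fix $\delta>0$ and draw $N=\lceil(1+\delta)H_\tau(r,b)/\varepsilon^2\rceil$ new observations. Take the shifts from Lemma 2, with $\rho$ the minimizer in (2). If $\hat\Gamma$ violates either of the last two bounds in (7), take zero shifts. Return a retained strategy $\hat u$ that maximizes $P^{(N)}_\varphi(i)+s_i$.

Condition on a pilot sample outside the exceptional event. If $\hat u$ is not ε-optimal, then
$$\Delta_{\hat u}+s_{\hat u}\ge\Delta_j+s_j+\varepsilon.$$
By Corollary 1 and (14), the total error probability is $o(1-\beta)$, uniformly over the class. Since $\delta$ is arbitrary, the theorem follows. ∎

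*Remark 1.* Theorem 1 also holds for each of the subclasses $\alpha^*\ge1-\tau$ and $\alpha^*\le\tau$ separately. For the second, apply Lemma 3 with $\alpha_0<\tau$ and let $\alpha_0$ increase to $\tau$.

For $\alpha^*\le\tau$, the estimate in [1, Theorem 1 and Remark 2] is asymptotic to $4\tau(r+b)/\varepsilon^2$. This corresponds to $\rho=1$ in (2). If $r/b$ has a limit, that estimate is thus asymptotically minimax exactly when the limit is at most $\gamma$. As $r/b\to\infty$, it exceeds $N^*$ by a factor tending to $2/(1-\tau)$.

*Remark 2.* Without prior information, that is, for $\tau=1/2$, Theorem 1 gives
$$N^*\sim\frac{2}{\varepsilon^2}\ln\frac{K^{1/3}}{1-\beta}\qquad\text{if } K\le(1-\beta)^{-9}.$$
In this range, the number of strategies in the classical estimate [2, 3] is replaced by its cube root. Applying Hoeffding's inequality separately to the best strategy and to the others gives the SAA estimate $(1+o(1))(\sqrt b+\sqrt{r+b})^2/(2\varepsilon^2)$. Theorem 1 improves its constant for every finite positive limit of $r/b$.

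The shifts cannot be omitted in general. Let $\tau=1/2$ and $r/b\to3$, so that $N^*\sim4b/\varepsilon^2$.

**Proposition 1.** *Suppose that (1) holds, $r/b\to3$, and $N\varepsilon^2/b\to c\in(0,9/2)$. Then eventually there is a problem in which, with probability greater than $1-\beta$, no maximizer of $P^{(N)}_\varphi$ is ε-optimal.*

*Proof.* Put $\kappa=\sqrt{b/N}$. Choose positive $\mu<\sqrt2$ and $\theta<3\sqrt2/4$ with $3\mu/4+\theta>\sqrt c$. Let $S=\pm1$ have mean $\mu\kappa$, and let $\xi_1=(1+S)/2$. Given $S$, let the other indicators be independent with mean $1/2-S/4-\theta\kappa$. Strategy 1 exceeds all others by $(3\mu/4+\theta)\kappa>\varepsilon$.

By (10), the event $\sum_kS_k\le0$ has probability at least $e^{-(1+o(1))\mu^2b/2}$. On this event, the frequency of strategy 1 is at most $1/2$. The other indicators have conditional variance $3/16+o(1)$. By (11), their largest frequency is conditionally at least
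$$\tfrac12+\big(3\sqrt2/4-\theta-o_{\mathbf P}(1)\big)\kappa.$$
Since $\mu^2/2<1$, the assertion follows. ∎

### 4.2 Case of a Cube

Let $U=[0,D]^n$. As in [1], assume that
$$|P_\varphi(u)-P_\varphi(v)|\le L\|u-v\|_\infty\quad\text{for all }u,v\in U. \tag{15}$$

**Theorem 2.** *Fix $\tau\in(0,1/2]$. Let $N^*$ be the minimax sample size for problems satisfying (15) and $\min\{\alpha^*,1-\alpha^*\}\le\tau$. If $\varepsilon\to0$ and $DL/\varepsilon\to\infty$, then, uniformly in $n\ge1$ and $\beta\in[1/2,1)$,*
$$N^*\sim\frac{H_\tau\big(n\ln(DL/\varepsilon),\,-\ln(1-\beta)\big)}{\varepsilon^2}.$$

*Proof.* Put $R=DL/\varepsilon$. Divide $U$ into $K=k^n$ equal closed cubes $Q_i$. For both values of $k$ used below, $\ln K\sim n\ln R$.

For the upper bound, take $k=\lceil R\ln R\rceil$. Restriction to the centers of the cubes lowers the optimal value by at most $\varepsilon/\ln R$. Apply the rule of Theorem 1 to the centers with accuracy $\varepsilon(1-1/\ln R)$.

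For the lower bound, take $k=\lfloor R/\ln R\rfloor$ and the family of Lemma 3 with $\alpha_0=1-\tau$. Let $p_0$ be the least of all means $p_i$ over this family. Let $\xi_0$ be a Bernoulli variable with mean $p_0$, and let $\zeta$ be uniform on $[0,1]$. Take them independent of each other and of $(S,\xi)$.

On $Q_i$, put $w(u)=1-(2k/D)\|u-u_i\|_\infty$, where $u_i$ is the center of $Q_i$. Define the loss to be 0 if

- $u\in Q_i$, $w(u)\ge\zeta$ and $\xi_i=1$ for some $i$, or
- $w(u)\le\zeta$ and $\xi_0=1$.

Otherwise the loss is 1. Its zero set is closed, so it is lower semicontinuous. On $Q_i$,
$$P_0(u)=p_0+w(u)(p_i-p_0)\le p_i.$$
This function has maximum $\max_ip_i\ge1-\tau$ and Lipschitz constant $O(\varepsilon k/D)=o(L)$. An ε-optimal point of $Q_i$ yields an ε-optimal index $i$. The variables $\xi_0$ and $\zeta$ can be simulated by a randomized rule, so Lemma 3 gives the lower bound. ∎

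*Remark 3.* The restriction to a grid matters. Under (15) alone, no sample size works for SAA over the whole cube, so Theorem 2 of [1] should be read as a statement about the grid used in its proof.

To see this, let $U=[0,1]$, $\varphi=0$, $X\sim\mathcal N(0,I_m)$ and $\Phi(u,X)=\langle a(u),X\rangle-u$. Here $a$ is a continuous curve on the unit sphere that visits all $m$ basis vectors for $u\le1/2$. Then $P_0$ is the standard normal distribution function, and no $u\le1/2$ is $0.1$-optimal. Yet some $u\le1/2$ has sample frequency 1 with probability at least $1-(1-2^{-N})^m$. This tends to 1 as $m\to\infty$.

## 5 Minimax Sample Size for Quantile Minimization

Let $U=\{1,\dots,K\}$. We use a quantitative version of Assumption 1 of [1].

**Assumption 1.** *For every $i$, the loss $\Phi(i,X)$ has a continuous distribution function $F_i$. On $[\varphi_\alpha(i)-\varepsilon,\varphi_\alpha(i)+\varepsilon]$, it has a density bounded below by $C$.*

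**Theorem 3.** *Fix $\alpha\in(0,1)$ and $C>0$, and put $\tau=\min\{\alpha,1-\alpha\}$. Let $N^*$ be the minimax sample size for quantile minimization problems with $K$ strategies that satisfy Assumption 1. Under (1),*
$$N^*\sim\frac{H_\tau\big(\ln K,\,-\ln(1-\beta)\big)}{C^2\varepsilon^2}.$$

*Proof.* After rescaling the loss, we may assume that $C=1$. Fix $\delta>0$.

*Lower bound.* Apply Lemma 3 with $\alpha_0=\alpha$ and accuracy $(1+2\delta)\varepsilon$. With an independent uniform variable $\zeta\in[0,1]$, put
$$\Phi(i,X)=\frac{(1-\alpha-\xi_i)\,\zeta}{1+\delta}.$$
This loss has density $1+\delta+O(\varepsilon)$ in a fixed neighborhood of zero, and $F_i(0)=p_i$. Hence Assumption 1 holds eventually, and
$$\varphi_\alpha(i)=\frac{\alpha-p_i}{1+\delta}+O(\varepsilon^2).$$
If $p_i<\max_lp_l-(1+2\delta)\varepsilon$, then $i$ is not ε-optimal for the quantile problem. Letting $\delta\to0$ proves the lower bound.

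*Upper bound.* The variables $W_i=F_i(\Phi(i,X))$ are uniform on $[0,1]$. Put $\xi_i=\mathbf 1\{W_i\le\alpha\}$, and add an auxiliary coordinate $\xi_0=0$. The covariance matrix $\Gamma$ of $(\xi_0,\dots,\xi_K)$ satisfies the last two bounds in (7) with $t=0$.

The $\xi_i$ are not observed, but $\Gamma$ can be estimated from ranks. In a pilot sample of size $N_0=\lceil T\varepsilon^{-3/2}\rceil$, mark the $\lceil\alpha N_0\rceil$ smallest losses of each strategy. Let $\hat\Gamma$ be the sample covariance matrix of the marks, with a zero row and column for the index 0.

For each $i$, the marked observations and those with $\xi_i=1$ form nested sets. Outside the exceptional event of (14), the sizes of these sets differ by at most $N_0\sqrt\varepsilon+1$. Thus (7) holds with $t=O(\sqrt\varepsilon)$.

Draw $N=\lceil(1+\delta)H_\tau(r,b)/\varepsilon^2\rceil$ new observations. Apply Lemma 2 and Corollary 1 to the $K+1$ coordinates with accuracy $\varepsilon_1=\varepsilon-\varepsilon^{9/8}$. As before, use zero shifts if $\hat\Gamma$ violates the variance bounds. Subtract a constant from the shifts so that $s_0=0$. Then $|s_i|\le\varepsilon$.

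Let $\psi_i$ be the sample quantile of $\Phi(i,X)$ at the shifted level $\alpha-s_i$. The rule returns a strategy that minimizes $\psi_i$.

Put $x_i=\Delta_i+s_i$, so that $x_0=0$. We claim that, except with probability $o(1-\beta)$,
$$F_i(\psi_i)=\alpha-x_i+O(\varepsilon^{5/4})\quad\text{for all }i\ge1. \tag{16}$$
This is a uniform version of Bahadur's representation [17].

To prove it, put $M=\tau^{-1/2}$. Since $N\varepsilon^2\ge\tau T$, Hoeffding's inequality gives $\max_i|\Delta_i|\le M\varepsilon$, except with probability at most $2Ke^{-2T}=o(1-\beta)$.

Let $G_i$ be the empirical distribution function of $W_i$. For $|a-\alpha|\le(M+3)\varepsilon$, the quantity $G_i(a)-a-\Delta_i$ is an average of bounded centered variables with variance $O(\varepsilon)$. By Bernstein's inequality, its absolute value exceeds $\varepsilon^{5/4}$ with probability at most $2\exp(-c_1T/\sqrt\varepsilon)$, where $c_1>0$ depends only on $\tau$.

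Take a union bound over $i$ and over a grid of step $\varepsilon^{5/4}$, which has $O(\varepsilon^{-1/4})$ points. By monotonicity of $G_i$, except with probability $o(1-\beta)$,
$$G_i(a)=a+\Delta_i+O(\varepsilon^{5/4})\quad\text{for all } i\ge1 \text{ and } |a-\alpha|\le(M+2)\varepsilon.$$
Since $F_i(\psi_i)=\min\{a:G_i(a)\ge\alpha-s_i\}$, this proves (16).

Let $j$ be optimal. Suppose that (16) holds and the rule returns $i$ with $\varphi_\alpha(i)>\varphi^*+\varepsilon$. Then $\psi_i\le\psi_j$, and Assumption 1 leaves three cases.

- If $\psi_j\ge\varphi^*+\varepsilon$, then $F_j(\psi_j)\ge\alpha+\varepsilon$. Hence $x_0-x_j\ge\varepsilon_1$.
- If $\psi_j\le\varphi^*$, then $F_i(\psi_i)\le\alpha-\varepsilon$. Hence $x_i-x_0\ge\varepsilon_1$.
- If $\psi_j=\varphi^*+h$ with $0<h<\varepsilon$, then $F_j(\psi_j)\ge\alpha+h$ and $F_i(\psi_i)\le\alpha-(\varepsilon-h)$. Hence $x_i-x_j\ge\varepsilon_1$.

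In each case, the event in (8) with accuracy $\varepsilon_1$ occurs for the index $j$ or for the index 0. By Corollary 1, the error probability is $o(1-\beta)$, uniformly over the class. Letting $\delta\to0$ completes the proof. ∎

*Remark 4.* The sample size in [1, Corollary 1] grows linearly in $K/(1-\beta)$, and that paper asks for a class of problems with exponential error bounds. Under Assumption 1, Theorem 3 gives logarithmic growth with the best possible leading constant.

## 6 Conclusion

The minimax sample size has been determined to first order for three problems: probability maximization on a finite set, probability maximization on a cube under a Lipschitz condition, and quantile minimization on a finite set under a density bound. All three are governed by the function $H_\tau$. The optimal rules shift the sample frequencies or the quantile levels according to the estimated dependence between strategies.

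The results are asymptotic and keep $\tau$ fixed. The shifts are found by minimizing the convex function $\max_j\Psi_j(\rho,\cdot)$, which may be expensive when $K$ is large. Second-order terms and quantile minimization on infinite sets remain open.
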